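# Memory Bounds for Discovering New Dependencies in Streaming Event Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Stream miners recognize that one activity directly follows another by remembering the latest activity of each open case. The guarantee given by Burattin, Sperduti and van der Aalst for their Online Heuristics Miner assumes room for all these cases. Once a process has been learned, however, an important remaining task is to notice the successions that a drift adds, and this might take far less memory.

We determine how much it takes, process by process, up to logarithmic factors. We consider $\Delta$ numbered, arbitrarily interleaved cases, all but a few drawn independently from a known process. The new successions occur at a *handover*, a memoryless step that each case takes at most once. If the miner must answer while cases are open, the memory per case is the weight of a minimum vertex cover. If it may wait until they close, it is the value of a semidefinite program: no one-pass algorithm does much better than a partial case queue combined with a sketch of approximate place invariants. With two passes and one new succession, it is an effective conductance. For Markov processes with at most $L$ steps, the first and third results hold without a handover, up to factors polynomial in $L$. So does the second when every activity has a fixed position in the trace.

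## 1 Introduction

Many process discovery algorithms start by counting how often an activity $b$ directly follows an activity $a$ in the same case. In an event stream, these two events may be separated by events of many other cases. The Online Heuristics Miner (Online HM) of Burattin, Sperduti and van der Aalst [1] bridges the gap with a queue $Q_{\mathcal C}$ holding the latest activity of each case. Its error bounds assume that the queue can hold all simultaneously active cases.

That paper asks how little a stream miner can store, and whether it can follow a *drift*, a small change of the process. Taken together, these concerns suggest two precise questions:

1. Given the current process, how much memory is needed to notice that a new succession has appeared?
2. Can a different data structure do substantially better than a queue of cases?

In this paper, we answer both for drifts at a *handover*, a memoryless step that each case takes at most once. The rest of the process may contain loops and concurrency. We assume $\Delta$ numbered cases, arbitrarily interleaved and, apart from a few, drawn independently from the known process. Up to logarithmic factors and a term for the few exceptional cases, the optimal memory is as follows.

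| The miner answers | Memory | What it stores |
|---|---|---|
| while cases are open | $\Delta\tau$, with $\tau$ a minimum vertex cover weight | a partial case queue |
| after the cases close | $\Delta\kappa$, with $\kappa$ given by a semidefinite program | a partial queue and a sketch |
| after two passes (one new succession) | $\Delta/R$, with $R$ an effective resistance | a sketch, then the cases it flags |

The bounds hold for each process separately, with universal constants. The three parameters depend on the process only through the succession frequencies that Online HM already estimates. The second row is the main result. Its proof turns an arbitrary small-memory miner into a set of activities to watch and a family of approximate invariants.

Later stream miners bound their tables using Lossy Counting with Budget [2], Space Saving [3] or cache replacement [4]. They still need a record of a case in order to observe its next succession. Zaman et al. [5] study how to forget cases in online conformance checking. We know of no lower bounds for individual processes in this literature. In network monitoring, worst-case lower bounds are known for order-dependent statistics of interleaved flows [6, 7]. These do not say which traffic distributions are hard.

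The closest lower bounds concern the gap-$\ell_\infty$ problem. Bar-Yossef et al. [9], following Saks and Sun [8], proved that distinguishing distance at most $1$ from distance at least $r$ in dimension $n$ takes $\Omega(n/r^2)$ bits. In our terms this corresponds to a handover shaped like a path. Andoni, Jayram and Pătraşcu [10] extended the method using Poincaré inequalities. Our bound for several passes adapts these arguments, with the conditioning of Braverman and Rao [11]. The one-pass bound needs a different argument, and it can be $\Omega(\Delta)$ where two passes need only $O(\log^2\Delta)$ bits.

Arbitrary algorithms have been converted into linear sketches for turnstile streams [12] and into embeddings for norms [13]. The former conversion requires correctness on very long streams and fails on restricted ones [14], so it does not apply to the traces of a given process. Our conflict graph is Witsenhausen's characteristic graph [15], also used in coding for computing [16]. Our sketch is a variant of CountSketch [17].

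Section 2 defines the problem and the parameters. Section 3 gives the miners, and Section 4 discusses their use. Section 5 states the bounds and evaluates them on two models, and Section 6 concludes. Appendix A analyzes the sketch, and Appendix B proves the lower bounds.

## 2 Basic concepts

**Definition 1 (Process).** A *process* $P$ is a distribution, of finite expected length, on traces of at least two events over $k$ activities. Start activities occur only in first position and end activities only in last position. Let $\mu(x)>0$ be the expected number of occurrences of $x$ in a trace, and put $\mu(W)=\sum_{x\in W}\mu(x)$. Let $\mu(x,y)$ be the expected number of times $y$ directly follows $x$, which is $E[\rho_{xy}]$ in [1]. The *old successions* are $E=\{(x,y):\mu(x,y)>0\}$.

For words $u$ ending in $x$ and $v$ starting with $y$, define the distributions
$$\alpha_x(u)=\frac{\Pr[u\text{ is a prefix of the trace}]}{\mu(x)},\qquad \beta_y(v)=\frac{\Pr[v\text{ is a suffix of the trace}]}{\mu(y)}.$$
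A case is *routed through* $(x,y)$ if its trace is $uv$, with independent $u\sim\alpha_x$ and $v\sim\beta_y$. Such a case reaches $x$ normally, moves to $y$, and continues normally.

**Definition 2 (Markov process, Handover).** A pair $(x,y)$ is *memoryless* if $P(uv)=\mu(x,y)\alpha_x(u)\beta_y(v)$ for all such $u,v$. The process is *Markov* if all old successions are memoryless, as they are for traces of a Markov chain. A *handover* is a pair of disjoint activity sets $\mathcal X,\mathcal Y$ such that:

- each trace has either no event in $\mathcal X\cup\mathcal Y$, or exactly two, one in $\mathcal X$ directly followed by one in $\mathcal Y$;
- all pairs in $\mathcal X\times\mathcal Y$ are memoryless.

**Definition 3 (Drift, Observation period).** A *drift* is a set $D$ of pairs $(a,b)\notin E$, where $a$ is not an end activity and $b$ is not a start activity. Each $e\in D$ has a label $\ell(e)\ne0$, and old successions have label $0$. An *observation period* consists of independent cases numbered $1,\dots,\Delta$. At most $m$ of them, unknown to the miner, are routed through arbitrary pairs of $E\cup D$. The others are *ordinary*: they are drawn from $P$.

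The task is to report the set of nonzero labels that occur. With a single label this is a drift alarm. With distinct labels it identifies the new successions.

**Definition 4 (Miner).** An *$s$-bit miner* is an automaton with $2^s$ states that reads events (case, activity). It may depend on $P,D,\ell,\Delta,m$ and on a read-only random string, none of which is charged. It must be correct with probability at least $0.9$ under every interleaving rule. The rule may be random and depend on the traces, but not on the miner's random string. We write the least possible $s$ as:

- $s_{\rm imm}$ (*immediate*), if the rule may also stop the stream anywhere and ask for the labels seen so far;
- $s_{\rm def}$ (*deferred*), if the answer is due when all cases have closed;
- $s_q$, if the completed stream may be read $q$ times.

**Definition 5 (Cover weight).** Activities $x,x'$ *conflict* if, for some $y$, the pairs $(x,y)$ and $(x',y)$ lie in $E\cup D$ and have different labels. Let $\tau$ be the minimum of $\mu(W)$ over sets $W$ meeting every conflicting pair.

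**Definition 6 (Succession network).** The network has nodes $x^+$ ("after $x$") and $x^-$ ("before $x$") for each activity. Each $(x,y)\in E$ joins $x^+$ to $y^-$ with conductance $\mu(x,y)$. A *potential* $h$ maps the nodes to a Euclidean space and vanishes on isolated nodes. Its *drops* and *energy* are
$$\nabla h(x,y)=h(x^+)-h(y^-),\qquad \mathcal E(h)=\sum_{e\in E}\mu(e)\|\nabla h(e)\|^2.$$
The *effective resistance* $R(a,b)\in(0,\infty]$ is given by
$$1/R(a,b)=\min\{\mathcal E(h): h\text{ real-valued},\ \nabla h(a,b)=1\}.$$

Give activity $x$ the weight $\omega(x)=h(x^+)-h(x^-)$. The *score* of a case is the sum of the weights of its events. It equals the sum of the drops along the trace, but it can be accumulated without knowing the order of the events. When the energy is zero, every ordinary case has score zero. This is a conservation law like a place invariant of a Petri net, and a potential of small energy is an approximate one.

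**Definition 7 (Plan).** A *plan* is a set $W$ of *watched* activities together with a potential $h$ such that, for every $(a,b)\in D$ with $a\notin W$,
$$\|\nabla h(a,b)\|\ge1,\qquad \|\nabla h(a,b)-\nabla h(e)\|\ge1\quad\text{for all }e\in E\cup D\text{ with }\ell(e)\ne\ell(a,b).$$
Its *cost* is $\mu(W)+\mathcal E(h)$. Let $\kappa$ be the infimum of the costs.

## 3 Miners for New Dependencies

### 3.1 Baseline Algorithm (Immediate Answers)

Take $W$ attaining $\tau$, and keep a case in $Q_{\mathcal C}$ only while its latest activity is in $W$. Suppose event $(c,y)$ arrives and $y$ is not a start activity. If $c$ is in the queue, the succession is known. Otherwise the predecessor lies outside $W$, and all possible such predecessors give the same label.

By Markov's inequality, $m+10\Delta\tau$ entries suffice with probability at least $0.9$. At most $m$ labels are found. Hence, for every process,
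$$s_{\rm imm}=O\big((m+\Delta\tau)\log(k\Delta)\big).\tag{1}$$

### 3.2 Watching and Sketching (Deferred Answers)

When most scores are small, all of them can be recovered approximately from few counters. Appendix A proves the following.

**Lemma 1 (Sketch).** Let $\Delta\ge2$ and $B\ge1$. Suppose each case has at most $L_0$ events of nonzero weight, and the scores $z_c$ lie in a known set of $K$ candidates. There is a one-pass summary of $O(B\log(K\Delta/\delta)\log(L_0\Delta))$ bits with the following property. If
$$\sum_c\min(\|z_c\|^2,1)\le B,$$
then with probability at least $1-\delta$ it yields, for every $c$, a list that contains $z_c$ and only candidates at distance less than $1$ from $z_c$.

Let $D\subseteq\mathcal X\times\mathcal Y$ for a handover, and take a plan of cost $\kappa'\le\kappa+1/\Delta$. We may assume that $W\subseteq\mathcal X$ and that $h$ vanishes outside $\mathcal X^+\cup\mathcal Y^-$. The score of a case is then the drop of its handover pair, or $0$ if it skips the handover. We regard skipping as an unwatched option with label $0$.

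```
Algorithm 1: Watch and Sketch
Input: plan (W,h); budget B

for each event (c,x) do
    if x is in W then open a record for c      (give up beyond B records)
    if c has a record and x is a handover activity then store x in it
    add the weight of x to the sketched score of c

for each case c, at the end of the period, do
    if c has a record then take the label of its recorded pair
    else take the label of any unwatched option whose score is in c's list

report the nonzero labels taken
```

Set $B=\lceil m+40\Delta\kappa'\rceil$ and $\delta=0.01$. For an ordinary case,
$$\mathbb E\max\big(\mathbf 1[c\text{ is watched}],\ \min(\|z_c\|^2,1)\big)\le\kappa'.$$
So, with probability at least $39/40$, the records fit and Lemma 1 applies, with $L_0=2$ and $K\le k^2+1$.

The list of an unwatched case contains its true score. Two unwatched options with different labels have scores at distance at least $1$, because one of them lies in $D$. The label taken is therefore correct, and
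$$s_{\rm def}=O\big((m+\Delta\kappa)\log^2(k\Delta)\big).\tag{2}$$

Call $(P,D)$ *staged* if each activity occurs at only one position in the traces, and every pair in $D$ joins consecutive positions. This is the situation when activity names include the event's position within its case. A staged Markov process with at most $L$ successions per trace has a handover between each two consecutive positions. Run Algorithm 1 at each of them, restricting one common plan, with $B$ multiplied by $L$ and $\delta$ divided by $L$. The analysis used only that routed cases cross the handover at most once, through $E\cup D$. It thus gives (2) with an extra factor $L^{O(1)}$.

### 3.3 Screening (Two Passes)

Let $D=\{(a,b)\}$ and $R=R(a,b)$. The first pass flags some cases, and the second follows just these in $Q_{\mathcal C}$.

At a handover, take a real potential supported on $\mathcal X^+\cup\mathcal Y^-$ with $\nabla h(a,b)=2$ and energy $4/R$. Apply Lemma 1 with $B=\lceil m+160\Delta/R\rceil$ and $\delta=0.01$, and flag each case whose list contains a value of at least $2$. When the sketch succeeds, all cases through $(a,b)$ are flagged. Every flagged case has score above $1$, so there are at most $B$ of them. Thus
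$$s_2=O\big((m+\Delta/R)\log^2(k\Delta)\big).\tag{3}$$

Now let $P$ be any process with at most $L$ successions per trace. If $\min(\mu(a),\mu(b))<1600L^2/R$, flag the cases containing the rarer of $a$ and $b$. With probability at least $0.9$ there are $O(m+L^2\Delta/R)$ of them.

Otherwise take $\nabla h(a,b)=4$, with energy $16/R$. By Cauchy–Schwarz, an ordinary score has second moment at most $16L/R$. A trace has at most $L$ prefixes ending in $a$. The sum of the drops along $u\sim\alpha_a$ therefore has second moment at most $16L^2/(R\mu(a))\le0.01$, and the same bound $0.01$ holds for $v\sim\beta_b$. So a given case through $(a,b)$ has score above $2$ with probability at least $0.98$, and finding one such case suffices. Use the same flagging rule with $B=\lceil m+640L\Delta/R\rceil$, $L_0=2L$ and $K\le(k+1)^{2L}$. In both situations we obtain (3) with an extra factor $L^{O(1)}$.

## 4 Implementation

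A nearly optimal plan can be computed in advance. Introduce variables $t_a\ge0$, replace each constraint of Definition 7 by $t_a+\|\cdot\|^2\ge1$, and minimize $\sum_a\mu(a)t_a+\mathcal E(h)$. This is a semidefinite program in the Gram matrix of $h$, and its value is at most $\kappa$. Watching $\{a:t_a\ge1/2\}$ and multiplying $h$ by $\sqrt2$ gives a plan of at most twice that value.

The one-pass miners also apply to unbounded streams. Suppose cases start in the order of their numbers, and case $c$ closes before case $c+\Delta$ starts. Treat each block of $\Delta$ numbers as a period. At most two periods are open at once, so two copies of the miner suffice, and the guarantee holds for each period separately.

We have not optimized the constants or implemented the miners. The evaluation below is analytical.

## 5 Results

### 5.1 Memory bounds

Throughout, $\Delta\ge2$ and $1\le m\le\Delta$, and $c_0,C_0>0$ are universal constants.

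**Theorem 1 (Handovers).** For every process, every handover $(\mathcal X,\mathcal Y)$ and every drift $D\subseteq\mathcal X\times\mathcal Y$:

1. $c_0\Delta\tau\le s_{\rm imm}\le C_0(m+\Delta\tau)\log(k\Delta)$.
2. $c_0\Delta\kappa\le s_{\rm def}\le C_0(m+\Delta\kappa)\log^2(k\Delta)$.
3. If $D=\{(a,b)\}$, $R=R(a,b)$ and $q\ge2$, then $c_0\Delta/(qR)\le s_q\le C_0(m+\Delta/R)\log^2(k\Delta)$.

**Theorem 2 (Markov processes).** Let $P$ be Markov with at most $L$ successions per trace, and let $D$ be any drift (a single pair for item 3). The three lower bounds hold after division by $L$. The upper bounds in items 1 and 3 hold after multiplication by $L^{O(1)}$. So does the upper bound in item 2 if $(P,D)$ is staged.

Heuristics Miner treats a single occurrence as noise, so one might hope that it escapes the deferred lower bound. The next result shows that it does not. It also removes the requirement to tolerate cases routed through old successions.

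**Theorem 3 (Repeated occurrences).** Let $D=\{(a,b)\}$ lie in a handover whose old successions all satisfy $\Delta\mu(e)\ge8m^3$. Suppose a deferred miner distinguishes, with probability at least $0.9$, entirely ordinary periods from periods with exactly $m$ cases routed through $(a,b)$ and the rest ordinary. Then it uses $\Omega(\Delta\kappa/m^3)$ bits.

For $m=10$, the dependency measure
$$a\Rightarrow b=\frac{|a>b|-|b>a|}{|a>b|+|b>a|+1}$$
equals $0$ in the first kind of period and $10/11$ in the second. Under this frequency assumption, deciding whether the measure passes the default threshold $0.9$ takes $\Omega(\Delta\kappa)$ bits.

Section 3 proved the upper bounds. Appendix B proves the lower bounds.

### 5.2 Models description

**Model 1 (Two assessments).** A first assessor assigns one of $G$ grades, and a second keeps it or lowers it by one. The $2G-1$ traces $x_iy_i$ and $x_{i+1}y_i$ are equally likely. The drift consists of all $(x_i,y_j)$ with $|i-j|\ge r$, under a single label, where $2\le r\le G/2$.

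**Model 2 (A rare exception).** The traces $aw$, $ay$, $zy$, $zb$ have probabilities $0.1$, $\varepsilon$, $(0.9-\varepsilon)/2$, $(0.9-\varepsilon)/2$, where $0\le\varepsilon\le0.1$. The drift is $\{(a,b)\}$.

### 5.3 Algorithms evaluation

In Model 1, $x_i$ and $x_j$ conflict whenever $|i-j|\ge r$. The uncovered grades lie among $r$ consecutive ones, so $\tau\ge1/3$. On the other hand, $h(x_i^+)=h(y_i^-)=i/(r-1)$ with $W=\emptyset$ is a plan, so $\kappa\le(r-1)^{-2}$.

For the converse, take any plan and the at least $G/2$ pairs $(x_i,y_{i+r})$. If $G/4$ of them are watched, the cost is at least $1/8$. Otherwise at least $G/4$ of them have drops of norm at least $1$. Each is joined by a path of $2r+1$ edges, and each edge lies on at most $r+1$ of these paths. Cauchy–Schwarz gives $\mathcal E(h)\ge1/(8(2r+1)(r+1))$. Hence $\kappa=\Theta(r^{-2})$. Immediate answers need $\Omega(\Delta)$ bits, while deferred answers need about $\Delta/r^2$.

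In Model 2, let $\varepsilon>0$. A plan that does not watch $a$ must separate $(a,b)$ from $(a,y)$, so $\|h(y^-)-h(b^-)\|\ge1$. The two edges at $z^+$ then carry energy at least $(0.9-\varepsilon)/4\ge0.2$. Thus watching $a$ is optimal, and
$$\kappa=0.1+\varepsilon,\qquad R(a,b)=\frac1\varepsilon+\frac4{0.9-\varepsilon}.$$
For $\varepsilon=0$, the indicator of $\{a^+,w^-\}$ gives $\kappa=0$.

Take $m=1$ and $\Delta\ge80$. Without the exception, one pass needs $O(\log^2\Delta)$ bits. With $\varepsilon=8/\Delta$, it needs $\Omega(\Delta)$ bits, although two passes still need only $O(\log^2\Delta)$. A legitimate variant occurring about eight times per period thus forces every one-pass miner to use linear memory.

**Note on the logarithmic factors.** For a fixed process, fixed $m$ and growing $\Delta$, Theorem 1 separates polylogarithmic from linear memory, but does not determine the coefficient of $\Delta$. Its finer content concerns processes with many activities or rare variants. Model 1 with $r=\lceil\Delta^{\gamma}\rceil$, $0<\gamma<1/2$ and $G=2r$ realizes every exponent between $0$ and $1$.

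## 6 Conclusions and Future Work

We determined, up to logarithmic factors, how far the case queue of Online HM can be reduced when the task is to notice new successions at a handover of a known process. While cases are open, the best one can do is restrict the queue to a vertex cover. After they close, approximate invariants can replace much of the queue, and no other technique gives a substantial further saving.

Three questions remain open. The first is the deferred complexity of Markov processes that are not staged, where we have only the lower bound. The second is whether the logarithmic factors are necessary. The third is what can be done when identifiers do not reveal the period of a case, since the sketch relies on that information.

## A The Sketch

**Proof of Lemma 1.** Counters are kept modulo $1$, and $|t|_\circ$ denotes the distance from $t$ to the nearest integer. We use $\lceil8\ln(K\Delta/\delta)\rceil$ independent rows.

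A row has $\lceil4\cdot10^5B\rceil$ counters. It draws a standard Gaussian vector $g$ and, independently for each case, a uniform counter and a uniform sign. It rounds each $\langle g,\omega(x)\rangle$ to a multiple of $1/(100L_0\Delta)$. An event $(c,x)$ adds this rounded weight, times the sign of $c$, to the counter of $c$. This uses the stated number of bits.

The total rounded weight $\zeta_c$ of case $c$ is within $\epsilon=1/(100\Delta)$ of $\langle g,z_c\rangle$. Hence
$$\mathbb E\sum_c|\zeta_c|_\circ^2\le\sum_c\big(2\min(\|z_c\|^2,1)+2\epsilon^2\big)\le4B.$$
Let $\hat\zeta_c$ be the counter of $c$ times its sign. Represent the other $\zeta_{c'}$ in $[-\frac12,\frac12]$. Their signs cancel the cross terms, so $\mathbb E|\hat\zeta_c-\zeta_c|_\circ^2\le10^{-5}$. This error is therefore at most $0.01$ with probability at least $0.9$.

A candidate $z$ *passes* the row if $|\hat\zeta_c-\langle g,z\rangle|_\circ\le0.02$. The true score passes with probability at least $0.9$.

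Suppose $\|z-z_c\|\ge1$. If both pass, then $|\langle g,z-z_c\rangle|_\circ\le0.04$. Reducing a unimodal density modulo $1$ gives a density bounded by $1$ plus its maximum, which here is less than $1.4$. So $z$ passes with probability at most $0.1+0.08\cdot1.4<1/4$.

List the candidates that pass a majority of the rows. By Hoeffding's inequality, each true or distant candidate is misjudged with probability at most $\delta/(K\Delta)$. A union bound completes the proof. ∎

## B Lower Bounds on Memory

### B.1 Tools and reduction

Information is measured in nats. For distributions on a finite set, let $d(\sigma,\sigma')=\|\sqrt\sigma-\sqrt{\sigma'}\|$ be the Hellinger distance. For a channel $F$, let $\sigma\otimes F$ be the joint law of input and output. We use the following standard facts.

- $\langle\sqrt\sigma,\sqrt{\sigma'}\rangle=1-d^2/2\in[0,1]$.
- Total variation distance is at most $d$, and $d^2$ is at most the Kullback–Leibler divergence.
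- Applying a common channel does not increase $d$, and $d(\sigma\otimes F,\sigma'\otimes F)=d(\sigma,\sigma')$.
- If $Z_1,\dots,Z_n$ are independent given $T$, and $M$ takes at most $2^s$ values, then $\sum_jI(Z_j;M\mid T)\le s$.

We first cut each ordinary trace in two. For Theorems 1 and 3, cut at the handover and put $\theta=1$. For Theorem 2, choose a uniform number in $\{1,\dots,L\}$, cut at that succession, and put $\theta=1/L$. If the succession does not exist, the whole trace is the prefix, the suffix is empty, and the pair at the cut is a dummy $(\bot,\bot)$.

Let $p$ be the law of the pair at the cut. Then $p(x,y)=\theta\mu(x,y)$ for every succession that can be cut. By memorylessness, given this pair, the prefix and suffix are independent with laws $\alpha_x$ and $\beta_y$. From now on, $x,a$ denote first coordinates (nodes $x^+,a^+$), and $y,b$ denote second coordinates (nodes $y^-,b^-$).

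An $s$-bit miner yields an $s$-bit algorithm that reads the first coordinates of $n$ numbered pairs and then their second coordinates. For every case and every possible coordinate, draw a prefix or suffix in advance, and feed it to the miner when that coordinate arrives. These draws and the random string select one of finitely many deterministic algorithms. Call it $\Gamma$. It is defined on all inputs, including pairs outside $E\cup D$.

Let $(X_c,Y_c)_{c\le n}$ be independent with law $p$. To *plant* $(x,y)$ at $i$ is to replace the $i$th pair by $(x,y)$, which routes that case through $(x,y)$. All mutual informations refer to the unplanted distribution. Except in B.5, $n=\Delta$.

### B.2 What a one-pass miner retains

The $X_c$ arrive in the order $1,\dots,n$. The $Y_c$ then arrive in a uniformly random order $\pi$. Put $n'=\lfloor n/2\rfloor$, and call the cases $\pi(1),\dots,\pi(n')$ *early* and the others *late*. Let $J$ be uniform on $\{1,\dots,n'\}$, and set
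$$i=\pi(J),\qquad\Lambda=(\Gamma,\pi,J),\qquad\eta=s/n.$$
Let $M_0$ be the state after all first coordinates, and $M_1$ the state after the early second coordinates.

**The first activity, given all second activities.** Put $U=(\Lambda,(Y_c)_{c\ne i},M_0)$. Let $\varphi_x$ be its law given $X_i=x$, and let $\varphi_y=\sum_xp(x|y)\varphi_x$. Given $X_i$, the variable $U$ is independent of $Y_i$. The $X_c$ are independent given $\Gamma$ and all the $Y_c$. Therefore
$$\sum_{x,y}p(x,y)d^2(\varphi_x,\varphi_y)\le I(X_i;U\mid Y_i)=\frac1n\sum_cI(X_c;M_0\mid\Gamma,Y_1,\dots,Y_n)\le\eta.\tag{4}$$

**The first activity, given the other early first activities.** Put
$$V=\big(\Lambda,(X_{\pi(j)})_{j\le n',\,j\ne J},M_0\big).$$
Let $\nu$ be its law and $\nu_x$ its law given $X_i=x$. Consider
$$\iota_t=I\big(X_{\pi(t)};M_0\mid\Gamma,\pi,X_{\pi(1)},\dots,X_{\pi(t-1)}\big).$$
By the chain rule, $\sum_t\iota_t\le s$. The sequence is nondecreasing, by the argument behind Han's inequality [18]. Indeed,
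$$\iota_t=H(X_1)-H\big(X_{\pi(t)}\mid M_0,\Gamma,\pi,X_{\pi(1)},\dots,X_{\pi(t-1)}\big),$$
conditioning reduces entropy, and $\pi$ is uniform and independent of $(\Gamma,X_1,\dots,X_n,M_0)$. The same symmetry gives $I(X_i;V)=\iota_{n'}$. Hence
$$\sum_xp(x)d^2(\nu_x,\nu)\le\iota_{n'}\le\frac{s}{n-n'+1}\le2\eta.\tag{5}$$

**The second activity.** Define a channel $F_y$ from $V$ to $M_1$ as follows. Start $\Gamma$ in state $M_0$ and feed it the early second coordinates. Use $y$ for case $i$, and draw each other $Y_c$ independently from $p(\cdot|X_c)$. This channel does not depend on $X_i$. Put $F_x=\sum_yp(y|x)F_y$.

Given $T=(\Gamma,\pi,(X_{\pi(j)})_{j\le n'},M_0)$, the early $Y_c$ are independent with laws $p(\cdot|X_c)$, because $M_0$ is a function of $\Gamma$ and the first coordinates. The pair $(V,X_i)$ carries the same information as $(T,J)$. Thus
$$\sum_{x,y}p(x,y)d^2(\nu_x\otimes F_y,\nu_x\otimes F_x)\le I(Y_i;M_1\mid V,X_i)=\frac1{n'}\sum_{j\le n'}I(Y_{\pi(j)};M_1\mid T)\le3\eta.$$

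To obtain a potential we need a single input law in place of the various $\nu_x$. Set $\psi_x=\nu\otimes F_x$ and $\psi_y=\nu\otimes F_y$. The triangle inequality gives
$$d(\psi_x,\psi_y)\le d(\nu_x\otimes F_x,\nu_x\otimes F_y)+2d(\nu_x,\nu).$$
Squaring and using (5),
$$\sum_{x,y}p(x,y)d^2(\psi_x,\psi_y)\le2\cdot3\eta+8\cdot2\eta=22\eta.\tag{6}$$

Let $O(x,y)$ be the law of the answer when $(x,y)$ is planted at $i$. Say that the algorithm has *advantage* $\gamma\in(0,1]$ if the following holds for each $(a,b)\in D$. Some set of answers is more likely, by at least $\gamma$, under $O(a,b)$ than under every $O(e)$ for which $e\in E\cup D$ is a pair at the cut with a different label. A correct miner has advantage $0.8$.

Define the watched set by
$$W=\{x\ne\bot:d(\nu_x,\nu)>\gamma/4\}.$$
By (5),
$$\theta\mu(W)\le32\eta/\gamma^2.\tag{7}$$

### B.3 Immediate answers

Stop the stream after the early cases. The answer is a function of $(V,M_1)$, so $O(x,y)$ is the image of $\nu_x$ under a channel depending only on $y$.

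If $x$ and $x'$ conflict, it follows that $d(\nu_x,\nu_{x'})\ge\gamma$, and so one of them lies in $W$. Hence $\tau\le\mu(W)$. With $\gamma=0.8$, inequality (7) gives $s\ge\theta\Delta\tau/50$. ∎

### B.4 Deferred answers

We show that advantage $\gamma$ at the end of the stream implies
$$s\ge\frac{\gamma^2\theta n\kappa}{11000}.\tag{8}$$

**Changing the first activity.** With $(x,y)$ planted, the answer is a function of $U$ and $y$, and $U$ has law $\varphi_x$. Therefore
$$d(O(a,y),O(x,y))\le d(\varphi_a,\varphi_x).\tag{9}$$

**Changing the second activity.** With $(a,y)$ planted, $(V,M_1)$ has law $\nu_a\otimes F_y$. The answer is a function of $V$, $M_1$ and the late second coordinates.

Given $\Lambda$ and all first coordinates, the unplanted second coordinates are independent. The laws of the early ones depend only on $V$. Consequently, given $V$, the late second coordinates are independent of $M_1$. Their conditional law may depend on $a$, but it does not depend on $y$.

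So $O(a,y)$ is the image of $\nu_a\otimes F_y$ under a channel that is the same for all $y$. For $a\notin W$, this gives
$$d(O(a,b),O(a,y))\le d(\nu_a\otimes F_b,\nu_a\otimes F_y)\le d(\psi_b,\psi_y)+\gamma/2.\tag{10}$$

**Separation.** Fix $(a,b)\in D$ with $a\notin W$. Let $(x,y)\in E\cup D$ be a pair at the cut with a different label. Then $d(O(a,b),O(x,y))\ge\gamma$. Passing through $O(a,y)$ and using (9) and (10),
$$\max\big(d(\varphi_a,\varphi_x),\,d(\psi_b,\psi_y)\big)\ge\gamma/4.\tag{11}$$

The advantage also separates $O(a,b)$ from every mixture of old successions. The channel in (9), with $y=b$, maps $\varphi_b$ to $\sum_xp(x|b)O(x,b)$. The channel in (10) maps $\nu_a\otimes F_a$ to $\sum_yp(y|a)O(a,y)$. Hence
$$d(\varphi_a,\varphi_b)\ge\gamma,\qquad d(\psi_a,\psi_b)\ge\gamma/2.\tag{12}$$

**The potential.** Let $t=\lceil58/\gamma^2\rceil$. For each node $u$, define the unit vectors
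$$\Phi_u=(\sqrt{\varphi_u})^{\otimes t},\qquad\Psi_u=(\sqrt{\psi_u})^{\otimes t}.$$
Within each family, all inner products lie in $[0,1]$. A Hellinger distance of at least $\gamma/4$ gives an inner product of at most $(1-\gamma^2/32)^t\le1/6$. Since $1-\xi^t\le t(1-\xi)$ on $[0,1]$, the tensor power multiplies squared distances by at most $t$.

Put $h(u)=2\sqrt2\,(\Phi_u,-\Psi_u)$ on the non-dummy nodes at the cut, and $h=0$ elsewhere. Old successions that cannot be cut have both ends outside these nodes, so their drops are zero. By (4) and (6),
$$\theta\,\mathcal E(h)\le8t(\eta+22\eta)\le10856\,\eta/\gamma^2.\tag{13}$$

To check that $(W,h)$ is a plan, fix $(a,b)$ as above and take the unit vector $\lambda=(\Phi_a,\Psi_b)/\sqrt2$. For a pair at the cut,
$$\langle\lambda,\nabla h(x,y)\rangle=2\big(\langle\Phi_a,\Phi_x\rangle+\langle\Psi_b,\Psi_y\rangle-\langle\Phi_a,\Phi_y\rangle-\langle\Psi_b,\Psi_x\rangle\big).$$
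At $(a,b)$, this is at least $2(2-\frac16-\frac16)=\frac{10}3$, by (12). At a pair with a different label, it is at most $2(1+\frac16)=\frac73$, by (11). Thus $\nabla h(a,b)$ is at distance at least $1$ from each such drop, and also from $0$.

So $(W,h)$ is a plan. By (7) and (13), its cost is at most $11000\eta/(\theta\gamma^2)$, which proves (8). Taking $\gamma=0.8$ gives the deferred lower bounds of Theorems 1 and 2. ∎

### B.5 Repeated occurrences

Form $m$ groups of $n=\lfloor\Delta/m\rfloor$ cases and stream them one after another, each as in B.2. Append the remaining cases as ordinary ones. In hybrid $j$, plant $(a,b)$ once in each of the first $j$ groups.

The alarm probability rises by at least $0.8$ from hybrid $0$ to hybrid $m$. For some $j$, it therefore rises by at least $0.8/m$ from hybrid $j-1$ to hybrid $j$. Generate all cases outside group $j$ from the random string. This gives an $s$-bit algorithm on $n$ pairs whose alarm probability rises by at least $0.8/m$ when $(a,b)$ is planted.

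Planting an old succession $e$ instead has likelihood ratio $N_e/(n'p(e))$ with respect to the unplanted input, where $N_e$ counts the early pairs equal to $e$. We have $n'\ge\Delta/(4m)$, so $n'p(e)\ge2m^2$. By Cauchy–Schwarz, the total variation distance is at most
$$\frac1{2\sqrt{n'p(e)}}<\frac{0.4}m.$$
The algorithm thus has advantage $0.4/m$, and (8) proves Theorem 3. ∎

### B.6 Several passes

Stream the first coordinates and then the second coordinates, both in a fixed order. Let $T$ list the states after each half of each pass. It takes at most $2^{2qs}$ values. Put $\eta=2qs/n$.

Let $i$ be uniform on $\{1,\dots,n\}$, and let $\Pi_{xy}$ be the law of $(\Gamma,i,X_{<i},Y_{>i},T)$ when $(x,y)$ is planted at $i$. Put
$$\Pi_x=\sum_yp(y|x)\Pi_{xy},\qquad\Pi_y=\sum_xp(x|y)\Pi_{xy}.$$
Since $Y_{<c}$ is independent of $X_c$ given $(\Gamma,X_{<c},Y_{\ge c})$,
$$\sum_{x,y}p(x,y)d^2(\Pi_{xy},\Pi_y)\le\frac1n\sum_cI(X_c;T\mid\Gamma,X_{<c},Y_{\ge c})\le\frac1n\sum_cI(X_c;T\mid\Gamma,X_{<c},Y_1,\dots,Y_n)\le\eta.$$
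The same bound holds for $\Pi_x$ by symmetry. The potential $u\mapsto\sqrt{\Pi_u}$, extended by zero, thus has energy at most $4\eta/\theta$. If $R=\infty$ there is nothing to prove. Otherwise, applying Definition 6 to each coordinate gives
$$d^2(\Pi_a,\Pi_b)\le4\eta R/\theta.\tag{14}$$

Given $(\Gamma,i,X_{<i},Y_{>i})$, the variables $X_{>i}$ and $Y_{<i}$ are independent. For fixed $\Gamma$, the inputs producing a given $T$ form a product of a set of first halves and a set of second halves. Hence $\Pi_{xy}=f_xg_y$ pointwise, for nonnegative functions $f_x,g_y$.

Put $\bar f=\sum_xp(x|b)f_x$ and $\bar g=\sum_yp(y|a)g_y$. Then $\Pi_a=f_a\bar g$ and $\Pi_b=\bar fg_b$, and $\bar f\bar g$ is a distribution. The arithmetic–geometric mean inequality, used as in [9], gives
$$\sqrt{\Pi_a\Pi_b}\le\tfrac12(f_a+\bar f)\sqrt{\bar gg_b}=\tfrac12\sqrt{\Pi_a\Pi_{ab}}+\tfrac12\sqrt{(\bar f\bar g)\Pi_b}.$$
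The alarm has probability at most $0.1$ under $\Pi_a$ and at least $0.9$ under $\Pi_{ab}$. So $\sum\sqrt{\Pi_a\Pi_{ab}}\le2\sqrt{0.09}=0.6$. Summing the display yields $\sum\sqrt{\Pi_a\Pi_b}\le0.8$, that is, $d^2(\Pi_a,\Pi_b)\ge0.4$.

Together with (14), this gives $s\ge\theta\Delta/(20qR)$, and completes the proofs of Theorems 1 and 2. ∎
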